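# Optimal Replay Order for Data-Reserved Periodic Diffusion LMS With Long Periods and Small Step Sizes

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** In data-reserved periodic diffusion LMS, each of $N$ nodes stores $p$ samples, replays them through an LMS filter of length $M$, and then combines its estimate with those of its neighbors. We ask how fast this algorithm can converge if the nodes may choose the replay order by looking at the regressors. We consider real regressors that are independent over time and space, have finite fourth moments and equal power, and can point in every direction. We assume $M\ge3$ and a strongly connected network with positive self-weights whose combination matrix $A$ is invertible or reversible. Let the step size $\mu\to0$ with $\mu p\to T$. For every sufficiently large $T$, the best convergence factor per period, for the worst initial error, tends to $|\det A|^{1/N}e^{-T\bar\lambda}$, where $\bar\lambda$ is the mean eigenvalue of the regressor covariance. With a common covariance, the arrival order gives $e^{-T\lambda_{\min}}$. Reordering alone therefore removes the effect of eigenvalue spread and makes cooperation accelerate convergence. The optimum is attained by local sorting rules, designed offline from $A$ and the regressor distributions. These rules need no extra update or transmission, and they preserve the steady-state error up to a relative term that is exponentially small in $T$.

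**INDEX TERMS** Adaptive networks, periodic diffusion LMS, data ordering, eigenvalue spread, convergence rate.

## I. INTRODUCTION

Diffusion LMS lets a network estimate a common parameter vector by alternating local adaptation with local averaging [2]. To save transmissions, Lee, Kong, Song, and Kim [1] proposed the data-reserved periodic diffusion LMS (DR-PDLMS) algorithm. Each node stores $p$ samples and, at the end of the period, performs $p$ LMS updates and one combination. They showed that using the stored samples maintains the convergence speed of ordinary diffusion.

That speed has two familiar limitations when the nodes share a regressor covariance. It is governed by the smallest eigenvalue of the covariance [3], and cooperation does not improve it [4].

However, a node that stores its data has a freedom that a streaming node lacks. It sees all $p$ samples before it uses any, so it can choose their order. In [1] the samples are replayed as they arrived. This paper asks what the best order achieves when the update rule, step size, weights, and number of transmissions are unchanged.

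The order matters because LMS updates do not commute. Each update multiplies the error by a symmetric matrix, but a product of such matrices can be a multiple of a rotation. A few well-placed samples can thus turn a slow error mode into a fast direction. The determinant of the product, on the other hand, does not depend on the order. We show that for long periods it is the only obstruction.

Our contributions, under the assumptions of Section III and in the limit $\mu\to0$, $\mu p\to T$, are as follows:

- We show that a node with $M\ge2$ can give its transition matrix any prescribed shape by sorting its buffer, provided $T$ is large enough (Lemma 2).
- For $M\ge3$, invertible or reversible $A$, and large $T$, we find the optimal convergence factor exactly (Theorem 1). Local rules attain it, and a central scheduler that knows all past and future regressors cannot do better. For singular reversible $A$, the limiting transient ends after finitely many periods.
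- We show that these rules leave the steady-state mean-square deviation (MSD) essentially unchanged (Theorem 2).
- We solve a two-node example in which sorting by angle removes the limiting transient in one period at $T\approx2.72$ and also lowers the MSD.

Section II reviews earlier work, and Section III states the problem. Section IV constructs the orders, Section V analyzes them, and Section VI compares them with the arrival order. Section VII concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\top$ denotes transposition. $\mathrm{SL}(M)$ is the group of real $M\times M$ matrices of determinant one. The vectors $e_k$ form the standard basis.

## II. RELATED WORK

Block diffusion LMS [5] merges the stored samples into one gradient, so their order plays no role. Serial-inspired diffusion [6] orders the updates of the nodes rather than the samples within a node.

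Sample order has long been known to affect Kaczmarz-type iterations [7], [8]. For stochastic gradient descent, Rajput et al. [9] showed that good permutations can greatly outperform random ones for some function classes. Gradient balancing [10] and its distributed version [11] choose orders that keep each pass close to full-gradient descent. These results concern repeated passes over a fixed data set, and the guarantees in [10], [11] retain the dependence on the smallest curvature. Our orders deliberately depart from the mean gradient flow, whose rate is $\lambda_{\min}$, and they use each sample once.

The idea of replacing the smallest eigenvalue by the mean eigenvalue through rotation is not new. It underlies stabilization by noise and by rotation [12], [13]. The closest result is that of Lelièvre, Nier, and Pavliotis [14], who add a nonreversible drift to a Gaussian diffusion and reach the mean eigenvalue without changing the stationary law. A related determinant phenomenon occurs for the lower spectral radius [15]. In [12]–[14] the rotation is an added term. Here it must be produced by the data themselves, and for this we build on Ballantine's factorization into positive definite matrices [16]. Finally, finite-time consensus [17] varies the combination weights, whereas ours are fixed.

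We know of no earlier result that removes the eigenvalue-spread limitation of LMS by a permutation, or that determines the optimal factor over a network.

## III. PROBLEM FORMULATION

### A. DATA MODEL AND ASSUMPTIONS

Node $k$ observes $d_k(i)=u_{k,i}w^o+v_k(i)$, where $u_{k,i}$ is a real $1\times M$ regressor.

*Assumption 1:* All regressors and noises are mutually independent, and their laws do not depend on time. The noise $v_k$ has mean zero and variance $\sigma_k^2$. Moreover, $\kappa\triangleq\max_k \mathrm E\|u_k\|^4<\infty$.

*Assumption 2:* At each node, every nonempty open cone of directions has positive probability. The covariances $R_k=\mathrm E\,u_k^\top u_k$ have a common mean eigenvalue $\bar\lambda=\mathrm{Tr}(R_k)/M$.

Nondegenerate Gaussian regressors satisfy the first condition. If the powers differ, the usual choice $\mu_k\propto1/\mathrm{Tr}(R_k)$ restores the second, after the data of each node are rescaled.

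*Assumption 3:* The matrix $A=[a_{lk}]$ is nonnegative and irreducible, its columns sum to one, and $a_{kk}>0$ for all $k$.

We call $A$ *reversible* if $A\,\mathrm{diag}(\pi)$ is symmetric for some positive vector $\pi$. The Metropolis and uniform rules on undirected graphs are reversible.

### B. REPLAY POLICIES AND CONVERGENCE FACTOR

In period $n$, node $k$ arranges its $p$ samples in an order $(1),\dots,(p)$. Starting from $\psi_k^{(0)}=w_{k,n-1}$, it computes

$$\psi_k^{(j)}=\psi_k^{(j-1)}+\mu u_{(j)}^\top\big(d_{(j)}-u_{(j)}\psi_k^{(j-1)}\big),\qquad w_{k,n}=\sum_l a_{lk}\psi_l^{(p)}. \tag{1}$$

The arrival order gives the algorithm of [1].

A *policy* chooses the orders from the regressors and from auxiliary randomness, without using the measurements $d$. It may use the regressors of all nodes at all times. A policy is *local* if each order depends only on $n$, the regressors in that buffer, and fresh private randomness.

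Let $X_j=I-\mu u_{(j)}^\top u_{(j)}$ and $\Phi_{>j}=X_p\cdots X_{j+1}$. The errors $\tilde w_{k,n}=w^o-w_{k,n}$ satisfy

$$\tilde w_{k,n}=\sum_l a_{lk}\big(\Phi_{l,n}\tilde w_{l,n-1}-\xi_{l,n}\big), \tag{2}$$

where, at each node, $\Phi=X_p\cdots X_1$ and $\xi=\mu\sum_j\Phi_{>j}u_{(j)}^\top v_{(j)}$. With $\mathcal A=A\otimes I_M$, define

$$\Pi_n=\mathcal A^\top\mathrm{diag}\{\Phi_{k,n}\}\cdots\mathcal A^\top\mathrm{diag}\{\Phi_{k,1}\},\qquad \rho=\limsup_{n\to\infty}\big(\mathrm E\|\Pi_n\|^2\big)^{1/(2n)}. \tag{3}$$

The initial error contributes $\mathrm E\|\Pi_n\tilde w_0\|^2$ to the total squared error. Its maximum over unit vectors $\tilde w_0$ lies between $\mathrm E\|\Pi_n\|^2/(NM)$ and $\mathrm E\|\Pi_n\|^2$. Thus $\rho$ is the convergence factor per period for the worst initial error. We write $\rho^\star$ for its infimum over all policies.

The *small-step limit* means $\mu\to0$ and $\mu p\to T$, with $T>0$ fixed.

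## IV. ORDERED DATA-RESERVED PERIODIC DIFFUSION LMS

### A. SORTING RULES

A *sorting rule* consists of nonnegative functions $q_1,\dots,q_J$ that sum to one. Each sample is independently assigned to class $c$ with probability $q_c(u)$. The node replays class $1$, then class $2$, and so on, keeping the arrival order within each class. The *generator* of class $c$ is

$$S_c=T\,\mathrm E\big[q_c(u)\,u^\top u\big]. \tag{4}$$

*Lemma 1:* Under Assumption 1 and a fixed sorting rule, $\Phi\to e^{-S_J}\cdots e^{-S_1}$ in mean square in the small-step limit.

*Proof:* See Appendix A.

The generators always sum to $TR_k$, so the limit has determinant $e^{-MT\bar\lambda}$. We next show that, for large $T$, any prescribed normalized matrix can be obtained.

### B. DESIGN AT ONE NODE

*Lemma 2:* Let Assumptions 1 and 2 hold, $M\ge2$, and $G\in\mathrm{SL}(M)$. At each node there is a finite $T_G$ such that, for every $T\ge T_G$, some sorting rule satisfies

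$$e^{-S_J}\cdots e^{-S_1}=e^{-T\bar\lambda}G. \tag{5}$$

The number of classes depends only on $G$ and $M$.

*Proof:* We drop the node index and proceed in three steps.

*Step 1: Balanced factorizations.* Call a finite sequence of symmetric traceless matrices $Y_1,\dots,Y_m$ a *chain* for the product $e^{Y_m}\cdots e^{Y_1}$. Call it *balanced* if $\sum_jY_j=0$.

The matrices that have a chain form the subgroup of $\mathrm{SL}(M)$ generated by the positive definite matrices $P$ of determinant one. This subgroup is normal, because $gPg^{-1}=(gPg^\top)(gg^\top)^{-1}$. Proper normal subgroups of $\mathrm{SL}(M)$ contain only scalar matrices, so every element has a chain. (Ballantine [16] showed that five factors suffice.)

Reversing and negating a chain gives a chain for the inverse. Hence every commutator has a balanced chain. Since commutators generate $\mathrm{SL}(M)$, every element has a balanced chain.

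*Step 2: Available generators.* Consider the convex cone of matrices $\mathrm E[f(u)u^\top u]$, where $f$ is bounded and nonnegative. Taking $f$ to be a multiple of the indicator of a narrow cone of directions shows that its closure contains every rank-one positive semidefinite matrix. Its closure is therefore the positive semidefinite cone. A convex set in finite dimension has the same interior as its closure. Hence every positive definite matrix has the form $\mathrm E[f(u)u^\top u]$.

*Step 3: Assembly.* Let $O$ be a rotation that shifts an orthonormal eigenbasis of $R$ cyclically, with one sign changed if needed to make $\det O=1$. Then $O^M=(-1)^{M-1}I$. If $Z$ is diagonal in this basis, the conjugates $O^jZO^{-j}$, $1\le j\le M$, commute and sum to $\mathrm{Tr}(Z)I$. Therefore

$$(Oe^Z)^M=e^{\mathrm{Tr}Z}\,O^M. \tag{6}$$

Take $M$ copies of a balanced chain for $O$ and one balanced chain for $GO^{-M}$. List all their terms as $Y_1,\dots,Y_L$, and put $c=1+\max_j\|Y_j\|$. By Step 2, there are bounded $f_j\ge0$ with

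$$\mathrm E\big[f_j(u)u^\top u\big]=cI-Y_j.$$

Let $T_G=\sum_j\sup f_j$. For $T\ge T_G$, assign a sample to *steering class* $j$ with probability $f_j(u)/T$. With the remaining probability, assign it uniformly to one of $M$ *bulk classes*.

Steering class $j$ has generator $cI-Y_j$. Because $\sum_jY_j=0$, each bulk class has generator $-Z\triangleq(TR-cLI)/M$, which is diagonal in the eigenbasis of $R$.

Replay one bulk class followed by the classes of one chain for $O$, and do this $M$ times. Finish with the chain for $GO^{-M}$. By (6), the resulting product is

$$e^{-cL}\,GO^{-M}(Oe^Z)^M=e^{-cL+\mathrm{Tr}Z}\,G=e^{-T\bar\lambda}G .$$

The chain for $O$ can be obtained by conjugating a chain for a fixed signed shift, so $L$ does not depend on $R$. ∎

The expected number of steering samples is of order $1/\mu$ and does not grow with $T$. Their rotations expose every error mode to every eigenvalue of $R$ in turn.

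### C. DESIGN OVER THE NETWORK

It remains to choose the matrices $G$. A *word of length $K$* is a product

$$\mathcal A^\top\mathcal G_K\cdots\mathcal A^\top\mathcal G_1,\qquad \mathcal G_t=\mathrm{diag}\{G_{1,t},\dots,G_{N,t}\},\quad G_{k,t}\in\mathrm{SL}(M). \tag{7}$$

*Lemma 3:* Let Assumption 3 hold.

(a) If $A$ is invertible and $M\ge3$, then for some even $K\ge2$ every real $NM\times NM$ matrix of determinant $(\det A)^{KM}$ is a word of length $K$.

(b) If $A$ is singular and reversible and $M\ge2$, then the zero matrix is a word of length at most $2N^2M$.

*Proof:* See Appendix B.

In both cases, some word of some length $K$ equals

$$|\det A|^{K/N}\,I_{NM}. \tag{8}$$

Table 1 summarizes the resulting algorithm.

**TABLE 1.** Ordered DR-PDLMS.

| Stage | Operation |
|---|---|
| Offline | Choose a word equal to (8). For each $G_{k,t}$, construct the rule of Lemma 2. |
| During period $n$ | Node $k$ labels each stored sample by the rule for $G_{k,t}$, where $t\equiv n\pmod K$. |
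| End of period $n$ | Node $k$ replays the classes in order and combines once, as in (1). |

For a fixed design, labeling and sorting take $O(p)$ operations per period.

## V. MEAN-SQUARE PERFORMANCE ANALYSIS

### A. TRANSIENT BEHAVIOR

*Theorem 1:* Let Assumptions 1–3 hold, let $M\ge3$, and let $A$ be invertible or reversible. There is a finite $T_0$, depending only on $A$ and the regressor laws, such that for every $T\ge T_0$,

$$\rho^\star\longrightarrow|\det A|^{1/N}e^{-T\bar\lambda} \tag{9}$$

in the small-step limit. The local policy of Table 1 attains this limit.

*Proof:* We first bound all policies from below. Since $\det(I-\mu u^\top u)=1-\mu\|u\|^2$,

$$\|\Pi_n\|^{NM}\ge|\det\Pi_n|=|\det A|^{Mn}\prod_{k=1}^N\prod_{i=1}^{np}\big|1-\mu\|u_{k,i}\|^2\big|.$$

The right side does not depend on the orders. Put $s=2/(NM)$, raise both sides to the power $s$, and take expectations. This gives

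$$\rho^2\ge|\det A|^{2/N}\prod_{k=1}^N\Big(\mathrm E\big|1-\mu\|u_k\|^2\big|^s\Big)^p. \tag{10}$$

There is a constant $c_s$ such that $|1-x|^s\ge1-sx-c_sx^2$ for all $x\ge0$. Each expectation in (10) is therefore at least $1-s\mu M\bar\lambda-c_s\kappa\mu^2$. Hence the lower limit of the right side of (10) is at least $|\det A|^{2/N}e^{-2T\bar\lambda}$.

For the upper bound, let $T_0$ be the largest of the $NK$ thresholds $T_{G_{k,t}}$ used in Table 1. By Lemmas 1 and 2, the transition matrix of period $t$ converges in mean square to $e^{-T\bar\lambda}\mathcal A^\top\mathcal G_t$. Different periods are independent, so by (8),

$$\Pi_K\longrightarrow\big(|\det A|^{1/N}e^{-T\bar\lambda}\big)^K I$$

in mean square. Successive groups of $K$ periods are independent and identically distributed. Submultiplicativity of the norm gives $\rho\le(\mathrm E\|\Pi_K\|^2)^{1/(2K)}$, which tends to the value in (9). ∎

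The same proof covers $M=2$ when $A$ is singular and reversible. It also covers $M=2$ when $N=1$, by taking $G=I$.

### B. STEADY-STATE BEHAVIOR

We now show that the acceleration does not come at the cost of accuracy. Define

$$\mathrm{MSD}_k(n)=\mathrm E\|\tilde w_{k,n}\|^2,\qquad m_k=\frac{\mu M}{2}\sum_l a_{lk}^2\sigma_l^2,\qquad \bar m=\max_km_k .$$

*Theorem 2:* Let Assumptions 1 and 3 hold. For any local policy with $\eta^2\triangleq\sup_{k,n}\mathrm E\|\Phi_{k,n}\|^2<1$,

$$\limsup_{n\to\infty}\big|\mathrm{MSD}_k(n)-m_k\big|\le\frac{\eta^2+\delta}{1-\eta^2}\,\bar m, \tag{11}$$

where $\delta=\mu^2p\kappa(1+\mu^2\kappa)^p/M$. In the small-step limit, $\delta=O(\mu)$.

*Proof:* For any order, we have the telescoping identity

$$I-\Phi\Phi^\top=\sum_j\Phi_{>j}(I-X_j^2)\Phi_{>j}^\top,\qquad I-X_j^2=\mu\big(2-\mu\|u_{(j)}\|^2\big)u_{(j)}^\top u_{(j)}.$$

The order does not depend on the noise. Given the regressors and the order, the covariance of $\xi$ at node $l$ is therefore

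$$\frac{\mu\sigma_l^2}{2}\big(I-\Phi\Phi^\top+\Delta\big),\qquad \Delta=\mu^2\sum_j\|u_{(j)}\|^2\,\Phi_{>j}u_{(j)}^\top u_{(j)}\Phi_{>j}^\top. \tag{12}$$

We have $\|\Phi_{>j}\|\le\prod_{i\ne j}\max\{1,\mu\|u_{(i)}\|^2\}$. The resulting bound on $\mathrm{Tr}\,\Delta$ is symmetric in the samples, so it does not depend on the order. Taking its expectation gives $0\le\mathrm E\,\mathrm{Tr}\,\Delta\le M\delta$.

By (2),

$$\mathrm{MSD}_k(n)=\mathrm E\Big\|\sum_la_{lk}\Phi_{l,n}\tilde w_{l,n-1}\Big\|^2+\sum_la_{lk}^2\,\mathrm E\|\xi_{l,n}\|^2 .$$

By convexity and locality, the first term lies between $0$ and $\eta^2\max_l\mathrm{MSD}_l(n-1)$. By (12), the second lies between $(1-\eta^2)m_k$ and $(1+\delta)m_k$. Consequently,

$$\limsup_n\max_l\mathrm{MSD}_l(n)\le\frac{(1+\delta)\bar m}{1-\eta^2}.$$

Substituting this into the bounds on the two terms gives (11). ∎

For Table 1, $\eta\to g\,e^{-T\bar\lambda}$, where $g=\max_{k,t}\|G_{k,t}\|$ depends only on $A$ and $M$. For the arrival order, which is a sorting rule with one class, $\eta\to\max_ke^{-T\lambda_{\min}(R_k)}$. In the small-step limit, both policies therefore have steady-state MSD $m_k$, up to an error relative to $\bar m$ that is exponentially small in $T$.

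## VI. PERFORMANCE COMPARISON

### A. COMPARISON WITH THE ARRIVAL ORDER

Suppose that $R_k=R$ for all $k$, as in the comparison in [1]. For the arrival order,

$$\mathrm E\,\Pi_n=(A^\top)^n\otimes(I-\mu R)^{np},$$

so $\rho\ge(1-\mu\lambda_{\min})^p$ for small $\mu$. The convexity argument in Theorem 2 gives $\rho\le\eta$. Hence $\rho\to e^{-T\lambda_{\min}}$ on every network. Any order chosen independently of the data, such as a random shuffle, has the same factor.

Under the conditions of Theorem 1, the best order multiplies the convergence exponent $-\log\rho$ by

$$\frac{\bar\lambda}{\lambda_{\min}}+\frac{\log(1/|\det A|)}{NT\lambda_{\min}}. \tag{13}$$

The first term is the gain that whitening the input at equal power would give. The second comes from cooperation and is present even for white regressors. For example, on a ring with weights $1/3$, the factor $|\det A|^{1/N}$ equals $3^{1/N-1}$ if $3$ does not divide $N$, and it is zero otherwise.

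### B. REQUIRED PERIOD FOR GAUSSIAN REGRESSORS

For zero-mean Gaussian regressors, the functions $f_j$ in Lemma 2 are explicit. Let $\varphi_\Sigma$ be the zero-mean Gaussian density with covariance $\Sigma$. Take

$$\Sigma_j=\frac{\lambda_{\min}}{2c}(cI-Y_j),\qquad f_j=\frac{2c}{\lambda_{\min}}\,\frac{\varphi_{\Sigma_j}}{\varphi_R}.$$

Then $\mathrm E[f_j(u)u^\top u]=cI-Y_j$. The eigenvalues of $\Sigma_j$ lie in $[\lambda_{\min}/(2c),\lambda_{\min}]$, so the density ratio is at most $(\det R/\det\Sigma_j)^{1/2}$. The numbers $c$ and $L$ do not depend on $R$. Hence Theorem 1 holds with

$$T_0\le \frac{C(A,M)}{\lambda_{\min}}\left(\frac{\det R}{\lambda_{\min}^M}\right)^{1/2}. \tag{14}$$

For a fixed network and filter length, $T_0\lambda_{\min}$ is thus at most polynomial in the eigenvalue spread.

### C. A TWO-NODE EXAMPLE

The general construction does not economize on $T$, but simple rules can already work at moderate $T$. Let $N=M=2$ and $a_{lk}=1/2$, with standard Gaussian regressors and common noise variance $\sigma^2$.

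Node 1 divides the directions $\theta\in[0,\pi)$ into $J$ equal sectors and replays them by increasing angle. Node 2 does the same with the two coordinates interchanged. We take the small-step limit and then let $J\to\infty$.

By Lemma 1, the matrix of node 1 is the value at $\theta=\pi$ of the solution of

$$\frac{d\Phi}{d\theta}=-\frac{2T}{\pi}\,z(\theta)z(\theta)^\top\Phi,\qquad \Phi(0)=I,\qquad z(\theta)=(\cos\theta,\sin\theta)^\top .$$

The equation has constant coefficients in the frame that rotates with $z(\theta)$. Solving it, and interchanging coordinates for node 2, gives

$$\Phi_1=-e^{-T}e^{H},\qquad\Phi_2=-e^{-T}e^{-H},\qquad H=\begin{bmatrix}-T&\pi\\-\pi&T\end{bmatrix}.$$

Here $H^2=\gamma^2I$ with $\gamma^2=T^2-\pi^2$. Each period therefore multiplies the common error of the two nodes by $b=-e^{-T}\cosh\gamma$. By (12), the steady-state MSD at either node is, to first order in $\mu$,

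$$\frac{\mu\sigma^2}{2}\left[1-\frac{e^{-2T}(T^2+\pi^2)}{1-b^2}\cdot\frac{\sinh^2\gamma}{\gamma^2}\right]. \tag{15}$$

The arrival order has factor $e^{-T}$ and MSD $\mu\sigma^2/2$.

At $T=\sqrt3\pi/2\approx2.72$ we have $\gamma^2=-\pi^2/4$, so $b=0$, whereas $e^{-T}\approx0.066$. The bracket in (15) equals $1-7e^{-2T}\approx0.97$. Sorting thus removes the limiting transient in one period and lowers the MSD at the same time.

## VII. DISCUSSION AND CONCLUSIONS

Reserving data gives a node control over the order of its updates. For long periods and small step sizes, we determined the best convergence factor that this control can achieve. It depends on the regressors only through their power and on the network only through $|\det A|^{1/N}$. Local sorting attains it with essentially the same steady-state error.

The result has clear limits. The design needs the regressor laws and $A$ in advance. The threshold $T_0$ may be large, and we have not determined its least value. The theorem is asymptotic in $\mu$, and we report no simulations. Some richness of directions is necessary, since regressors confined to the coordinate axes give commuting updates.

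We have not treated tapped-delay-line regressors, singular nonreversible weights, or invertible weights with $M=2$ and $N\ge2$. Orders that also use the measurements are another open case, since they could be tailored to the current error.

## APPENDIX A
## PROOF OF LEMMA 1

Fix a class $c$, and let $\chi_i$ indicate that the $i$th arrival belongs to it. The transition matrix of this class is the product, in arrival order, of the $p$ independent matrices $B_i=I-\mu\chi_iu_i^\top u_i$. They satisfy

$$\mathrm EB_i=I-\frac\mu TS_c,\qquad\mathrm E[B_i\otimes B_i]=I-\frac\mu T(S_c\otimes I+I\otimes S_c)+O(\mu^2).$$

The $p$th powers of these two matrices tend to $e^{-S_c}$ and $e^{-S_c}\otimes e^{-S_c}$. Hence the class matrix tends to $e^{-S_c}$ in mean square. It follows that $\Phi$ has the stated limit in probability.

Moreover, $\|\Phi\|\le\Xi\triangleq\prod_i\max\{1,\mu\|u_i\|^2\}$. Since $\Xi\ge1$ and $\mathrm E\,\Xi^2\le(1+\mu^2\kappa)^p\to1$, we have $\Xi^2\to1$ in $L^1$. Thus $\|\Phi\|^2$ is uniformly integrable along the limit, and the convergence holds in mean square. ∎

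## APPENDIX B
## PROOF OF LEMMA 3

Write $C=A^\top$. Irreducibility means that $C$ has no nontrivial invariant coordinate subspace.

### A. INVERTIBLE WEIGHTS

Group the $NM$ coordinates into *channels* $y_1,\dots,y_M\in\mathbb R^N$, where $y_\alpha$ collects coordinate $\alpha$ from every node. Combination maps each $y_\alpha$ to $Cy_\alpha$.

For $\alpha\ne\beta$ and an $N\times N$ matrix $Z$, let $E_{\alpha\beta}(Z)$ be the shear $y_\alpha\mapsto y_\alpha+Zy_\beta$. The admissible matrices $\mathcal G_t$ form a group that contains:

- the shears $E_{\alpha\beta}(D)$ with $D$ diagonal;
- the scalings $y_\alpha\mapsto\Lambda_\alpha y_\alpha$, with diagonal $\Lambda_\alpha$ and $\Lambda_1\cdots\Lambda_M=I$.

Call a word *plain* if it uses only scalings. A plain word $W$ acts on channel $\alpha$ by an invertible matrix $W_\alpha$, and

$$E_{\alpha\beta}(Z)\,W=W\,E_{\alpha\beta}(W_\alpha^{-1}ZW_\beta). \tag{16}$$

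*Step 1: For each $\alpha\ne\beta$, there is a plain word $W$ such that $WE_{\alpha\beta}(Z)$ is a word of the same length for every $Z$.*

For a plain word $W$, let $\mathcal L(W)$ be the span of the matrices $V_\alpha^{-1}DV_\beta$. Here $D$ ranges over diagonal matrices, and $V$ ranges over the proper initial segments of $W$ in time order, including the empty one. Insert a diagonal shear at the start of each period. By (16) and the identity $E_{\alpha\beta}(Z)E_{\alpha\beta}(Z')=E_{\alpha\beta}(Z+Z')$, this produces $WE_{\alpha\beta}(Z)$ for any $Z\in\mathcal L(W)$.

Choose $W$ so that $\dim\mathcal L(W)$ is maximal. Suppose that $\mathcal L(W)$ is a proper subspace, and take $Y_0\neq0$ with $\mathrm{Tr}(Y_0Z)=0$ for all $Z\in\mathcal L(W)$. No plain continuation of $W$ enlarges the span. Hence the nonzero matrix $W_\beta Y_0W_\alpha^{-1}$ lies in

$$\mathcal Y=\{Y:\ V_\beta YV_\alpha^{-1}\text{ has zero diagonal for every plain word }V\},$$

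where the empty word is included.

The subspace $\mathcal Y$ is invariant under $Y\mapsto C\Lambda_\beta Y\Lambda_\alpha^{-1}C^{-1}$. Since $M\ge3$, a third channel can absorb the product constraint, so $\Lambda_\alpha$ and $\Lambda_\beta$ are arbitrary invertible diagonal matrices. Taking both equal to $I$ and comparing dimensions gives $C\mathcal YC^{-1}=\mathcal Y$. Therefore $\mathcal Y$ is invariant under left and right multiplication by invertible diagonal matrices, and by continuity under multiplication by all diagonal matrices. In particular, if some $Y\in\mathcal Y$ has $Y_{ij}\ne0$, then $e_ie_j^\top\in\mathcal Y$.

Fix $j$ such that $\mathcal I=\{i:e_ie_j^\top\in\mathcal Y\}$ is nonempty. Because $(C^{-1}C)_{jj}=1$, there is an $m$ with $(C^{-1})_{jm}C_{mj}\ne0$.

Let $i\in\mathcal I$. The $(i,m)$ entry of $Ce_ie_j^\top C^{-1}$ is $C_{ii}(C^{-1})_{jm}\ne0$, so $e_ie_m^\top\in\mathcal Y$. The $(i',j)$ entry of $C^{-1}e_ie_m^\top C$ is $(C^{-1})_{i'i}C_{mj}$. Hence $i'\in\mathcal I$ whenever $(C^{-1})_{i'i}\ne0$.

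The coordinate subspace of $\mathcal I$ is thus invariant under $C^{-1}$, and hence under $C$. By irreducibility, $j\in\mathcal I$. This is impossible, because all matrices in $\mathcal Y$ have zero diagonal. Step 1 follows.

*Step 2: Concatenation.* By Gaussian elimination, every element of $\mathrm{SL}(NM)$ is a product of a bounded number of elementary matrices that add a multiple of one coordinate to another. If the two coordinates lie in different channels, such a matrix is a shear. Otherwise it is a commutator of two shears. Therefore one fixed list of pairs $(\alpha_1,\beta_1),\dots,(\alpha_r,\beta_r)$ satisfies

$$\big\{E_{\alpha_r\beta_r}(Z_r)\cdots E_{\alpha_1\beta_1}(Z_1):\ Z_1,\dots,Z_r\in\mathbb R^{N\times N}\big\}=\mathrm{SL}(NM).$$

Concatenate the words from Step 1 for this list, and move all shears to the right using (16). Each $Z_s$ remains arbitrary. We obtain a fixed plain word $W$, of some length $K$, such that every matrix in $W\cdot\mathrm{SL}(NM)$ is a word of length $K$. Appending one plain period if necessary makes $K$ even. Since $\det W=(\det A)^{KM}$, part (a) follows.

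### B. SINGULAR REVERSIBLE WEIGHTS

It suffices to show that every nonzero network state is annihilated by a word of length at most $2N$. Applying this to a nonzero vector in the range of the current word lowers its rank, and $NM$ repetitions give zero.

The *support* of a state is the set of nodes whose vectors are nonzero. Fix a nonzero $f\in\mathbb R^M$. Since $M\ge2$, the group $\mathrm{SL}(M)$ maps any nonzero vector to any other. One period can therefore take a state with support $\mathcal S$ to $(Cy)\otimes f$, for any $y\in\mathbb R^N$ with support exactly $\mathcal S$. Choosing $y\ge0$ and using Assumption 3, we reach full support within $N-1$ periods.

To shrink the support, let $\mathbb R^{\mathcal S}$ denote the vectors supported in $\mathcal S$. Define

$$\mathcal S_0=\emptyset,\qquad U_t=\{y:Cy\in\mathbb R^{\mathcal S_t}\},\qquad\mathcal S_{t+1}=\bigcup_{y\in U_t}\mathrm{supp}(y).$$

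The set $\mathcal S_1$ is nonempty because $C$ is singular, and the sets increase with $t$ by induction.

Suppose that $\mathcal S_{t+1}=\mathcal S_t$. Then $U_t\subset\mathbb R^{\mathcal S_t}$. But $U_t$ is defined by $N-|\mathcal S_t|$ linear equations, so $U_t=\mathbb R^{\mathcal S_t}$. This subspace is then invariant under $C$, and $\mathcal S_t$ contains every node. Hence $\mathcal S_t$ is full for some $t\le N$.

By reversibility, $\ker A=\mathrm{diag}(\pi)\ker C\subset\mathbb R^{\mathcal S_1}$. Also, the range of $C$ is $(\ker A)^\perp$. For $t\ge1$, the space $CU_t$ is therefore the orthogonal complement of $\ker A$ within $\mathbb R^{\mathcal S_t}$. If a coordinate $k\in\mathcal S_t$ vanished on this space, we would have $e_k\in\ker A$, contradicting $a_{kk}>0$.

Thus, outside finitely many proper subspaces of $U_t$, a vector $y$ has support exactly $\mathcal S_{t+1}$, and $Cy$ has support exactly $\mathcal S_t$. This also holds for $t=0$, where $Cy=0$. Starting from full support, we can therefore descend through these sets to $\mathcal S_0=\emptyset$ in at most $N$ periods. ∎
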